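# How Much Can Partial Credit Gain? Bayesian Designs for the Generalized Partial Credit Model with Several Abilities

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single ability, the locally optimal item of the generalized partial credit model (GPCM) is known to degenerate to a dichotomous item. We investigate how far this result extends to $d$ abilities. Items have $J+1\ge3$ categories, each step has its own discrimination vector, and the lengths of these vectors sum to at most one. Item parameters are known, and designs are approximate and non-adaptive. Dichotomous items remain locally optimal in every dimension. Under the Bayesian D- and A-criteria, however, they can be far from optimal. Over all weight distributions, the supremum of the factor by which partial credit items outperform the best dichotomous design is exactly $\lfloor (J+1)^2/4\rfloor$ for $d\ge3$. For $d=2$, it lies between $2J-2$ and $9(J-1)$. The lower bounds are approached by symmetric weight distributions that are widely dispersed and multimodal. In contrast, the factor is at most $4.3$ for normal weight distributions. Under the D-criterion, it is bounded by a universal constant for all log-concave densities.

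**Keywords:** optimal design; Bayesian design; partial credit model; 2PL model; multidimensional item response theory.

## 1. Introduction

Many tasks in psychological and educational tests consist of several steps, and responses are scored by the number of steps completed. The GPCM (Muraki, 1992) is a standard item response model for such scores. The steps of a task need not draw on the same ability. One may require reading and the next calculation, which has led to models with several abilities and category-specific loadings (Kelderman & Rijkes, 1994; Adams, Wilson, & Wang, 1997).

Optimal test design asks which calibrated items estimate the abilities most precisely. The answer depends on the abilities themselves. A locally optimal design is tailored to one guessed value, whereas a Bayesian design averages a criterion over a weight distribution (Firth & Hinde, 1997). For the Rasch model, such designs were studied by Graßhoff, Holling, and Schwabe (2012).

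Bürkner, Schwabe, and Holling (2018) found that, for one ability and a given sum of step discriminations, a GPCM item is most informative when it uses only its first and last category. They went on to examine when this dichotomous item is Bayes optimal under symmetric weights. Their work raises the question of how much can ever be lost by working with dichotomous items alone.

We answer this question for step-specific discrimination vectors with a bounded sum of lengths. The local result extends to any number of abilities, but its Bayesian counterpart fails as soon as there are two. For three or more abilities, we determine the worst-case loss exactly, and it is quadratic in the number of categories. For two abilities it is linear, because the categories that compete with each other form a planar graph. For normal weights, it is bounded independently of both numbers.

We are not aware of earlier bounds on this loss. A related comparison of pairwise and multiway choices by Shah et al. (2015) concerns minimax estimation with bounded utilities. Our proofs borrow the random utility form of the logit model (McFadden, 1974), the planarity of power diagrams and their duals (Aurenhammer, 1987), the neighborliness of the moment curve (Gale, 1963), and almost invariant sets (Følner, 1955). The result for log-concave weights rests on the solution of the slicing problem by Klartag and Lehec (2024).

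Section 2 describes the model, and Section 3 treats locally optimal designs. The main results are stated in Section 4, illustrated in Section 5, and discussed in Section 6. The Appendix contains the proofs.

## 2. The Model

Let $\theta\in\mathbb R^d$ be the ability vector of a person. An item consists of discrimination vectors $\alpha_1,\dots,\alpha_J\in\mathbb R^d$ and intercepts $b_0,\dots,b_J\in\mathbb R$. With $A_0=0$ and $A_j=\sum_{s\le j}\alpha_s$, the response $Y\in\{0,\dots,J\}$ has probabilities

$$
\pi_j(\theta)=\frac{\exp\eta_j(\theta)}{\sum_{l=0}^J\exp\eta_l(\theta)},\qquad \eta_j(\theta)=A_j^\top\theta-b_j. \tag{1}
$$

For $d=1$, $\alpha_s>0$, and $b_j=\sum_{s\le j}\alpha_s\tau_s$, this is the model of Bürkner et al. (2018). For $J=1$, it is the multidimensional 2PL model.

Information is unbounded if discriminations are unrestricted. In one dimension, a GPCM item is compared with the 2PL item of discrimination $\sum_s\alpha_s$. Accordingly, all items in this paper satisfy

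$$
\sum_{s=1}^J\|\alpha_s\|\le1, \tag{2}
$$

where $\|\cdot\|$ is the Euclidean norm. Any other bound reduces to this one by rescaling $\theta$. Responses to different items are conditionally independent given $\theta$.

Model (1) also covers the multidimensional partial credit model of Yao and Schwarz (2006), in which the $\alpha_s$ of an item coincide. Non-parallel vectors arise when steps require different abilities, and in models for response styles (Falk & Cai, 2016).

## 3. Locally Optimal Designs

A design $\xi$ is a probability measure on items, and $M(\theta,\xi)$ is the average of their Fisher information matrices. We write $\Xi_J$ for the designs whose items have $J+1$ categories. Setting surplus discrimination vectors to zero embeds $\Xi_K$ in $\Xi_J$ for $K<J$. The Loewner order is denoted by $\preceq$, and the unit vectors by $\mathbf e_1,\dots,\mathbf e_d$.

**Proposition 1.** *The information matrix of a single item is*

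$$
M(\theta)=\operatorname{Cov}(A_Y)=\sum_{j<k}\pi_j\pi_k\,(A_k-A_j)(A_k-A_j)^\top. \tag{3}
$$

*It is the Jacobian of $\sum_j\pi_jA_j$. Replacing $\theta$ by $\theta+w$ multiplies each $\pi_j\pi_k$ by a factor between $e^{-2\|w\|}$ and $e^{2\|w\|}$.*

In particular, a dichotomous item has information $f(\alpha^\top\theta-b)\,\alpha\alpha^\top$, where $f(t)=e^t/(1+e^t)^2$ is the logistic density.

**Theorem 1.** *Every $\xi\in\Xi_J$ satisfies $\operatorname{tr}M(\theta,\xi)\le1/4$. For each $\theta_0$, the design with equal weights on the $d$ dichotomous items with predictors $\mathbf e_r^\top(\theta-\theta_0)$ is locally D- and A-optimal in $\Xi_J$.*

Thus, the local conclusion of Bürkner et al. (2018) holds in every dimension. Any advantage of partial credit has to come from uncertainty about $\theta$.

## 4. Bayesian Optimal Designs

For a weight distribution $\Pi$ on $\mathbb R^d$, the Bayesian D- and A-criteria are

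$$
\psi_0(\xi)=\tfrac1d\,\mathbb E[\log\det M(\theta,\xi)],\qquad
\psi_{-1}(\xi)=-\tfrac1d\,\mathbb E[\operatorname{tr}M(\theta,\xi)^{-1}].
$$

We use the equivalent forms $\Phi_0=\exp\psi_0$ and $\Phi_{-1}=-1/\psi_{-1}$, which vanish for singular designs. Both are monotone and homogeneous of degree one in $M$. By the inequalities between means,

$$
\inf_{\theta\in\operatorname{supp}\Pi}\lambda_{\min}(M(\theta,\xi))\le\Phi_{-1}(\xi)\le\Phi_0(\xi)\le\tfrac1d\,\mathbb E[\operatorname{tr}M(\theta,\xi)]. \tag{4}
$$

For $v\in\{0,-1\}$, the *gain from partial credit* is

$$
G_v(\Pi,J)=\frac{\sup_{\xi\in\Xi_J}\Phi_v(\xi)}{\sup_{\xi\in\Xi_1}\Phi_v(\xi)},
$$

defined whenever the denominator is positive. It is the factor by which the best dichotomous test must be lengthened to match the best partial credit test. Let $\Gamma_v(d,J)$ be its supremum over $\Pi$, and put

$$
m_J=\lfloor(J+1)^2/4\rfloor .
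$$

The first lemma bounds the gain at all abilities simultaneously.

**Lemma 1.** *Let $J\ge2$ and $\xi\in\Xi_J$. There is a $\xi'\in\Xi_1$ with $M(\theta,\xi)\preceq C\,M(\theta,\xi')$ for all $\theta$, where one may take*

*(a) $C=m_J$ in general;*

*(b) $C=9(J-1)$ if the discrimination vectors of each item span at most a plane;*

*(c) $C=4.4$ if they span at most a line.*

For the converse, we need an item in which many pairs of categories can be the two most likely ones, with each pair discriminating almost maximally.

**Lemma 2.** *Let $J\ge2$ and $d\ge2$. Put $m=m_J$ if $d\ge3$ and $m=2J-2$ if $d=2$. For each $\varepsilon>0$, there are an item with componentwise non-negative discrimination vectors, a set $\Omega$ of $m$ pairs $\omega=(j,k)$ with $j<k$, and points $z_\omega$ such that*

$$
\eta_j(z_\omega)=\eta_k(z_\omega)>\eta_l(z_\omega)\quad(l\ne j,k),\qquad \|A_k-A_j-\mathbf e_1\|\le\varepsilon. \tag{5}
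$$

Such an item is informative along $m$ pieces of hyperplanes, whereas a dichotomous item is informative along one hyperplane. This does not yet produce a gain, since every ability vector needs information in $d$ directions, and a well-placed hyperplane might serve many of them. We therefore arrange copies of the item so that each support point of $\Pi$ lies on $d$ almost orthogonal pieces, while no hyperplane contains substantially more points than a typical piece. This leads to our main result.

**Theorem 2.** *Let $J\ge2$ and $v\in\{0,-1\}$.*

*(a) If $d\ge3$, then $\Gamma_v(d,J)=\lfloor(J+1)^2/4\rfloor$.*

*(b) If $d=2$, then $2J-2\le\Gamma_v(2,J)\le\min\{m_J,\,9(J-1)\}$. In particular, $\Gamma_v(2,J)=2J-2$ for $J\le4$.*

*The lower bounds are approached, for both criteria at once, by weight distributions that are symmetric about the origin and have a bounded density with bounded support. The partial credit designs may be taken to have finitely many equally weighted items with non-negative discrimination vectors.*

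With three abilities, the maximal gains for three, four, five, and seven categories are $2$, $4$, $6$, and $12$. Moreover, no reduction in the number of categories is harmless.

**Corollary 1.** *Let $d\ge3$, $1\le K<J$, and $\varepsilon>0$. For some symmetric weight distribution, every design in $\Xi_K$ has efficiency at most $m_K/m_J+\varepsilon$ relative to $\Xi_J$ under both criteria.*

We next show that large gains require weight distributions that are wide and, under the D-criterion, not log-concave. Suppose $\Pi$ has a finite, non-singular covariance matrix with eigenvalues $\sigma_1^2,\dots,\sigma_d^2$. Put $S_r=\max(1,\sigma_r)$ and $S=(\prod_rS_r)^{1/d}$. If $\Pi$ has a density with finite entropy $\operatorname{Ent}(\Pi)$, its isotropic constant is

$$
L(\Pi)=e^{-\operatorname{Ent}(\Pi)/d}\Big(\prod_r\sigma_r\Big)^{1/d}.
$$

**Theorem 3.** *For such $\Pi$ and all $d$ and $J$, the following statements hold.*

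*(a) $G_0(\Pi,J)\le1.3\,S$.*

*(b) If $\Pi$ is normal, then $G_v(\Pi,J)\le4.3$ for $v\in\{0,-1\}$.*

*(c) If $\Pi$ has a density with finite entropy, then $G_0(\Pi,J)\le28\,L(\Pi)$. Consequently, $G_0(\Pi,J)$ is bounded by a universal constant over all log-concave densities.*

## 5. Examples

*Example 1* (A bent grid). A simple configuration for $d=2$ shows the mechanism behind Theorem 2. Consider the $4J^2$ points

$$
(p+\delta q^2,\;q+2\delta p^2),\qquad p,q\in\{1,\dots,2J\}.
$$

For small $\delta>0$, no three of them are collinear. Indeed, a grid line with integer direction $(a,b)$ is mapped to a non-degenerate parabola, because the determinant of its linear and quadratic coefficients is $\delta(2a^3-b^3)+O(\delta^2)\ne0$. Triples that are not collinear in the grid remain so.

Each row lies on a convex parabola. Split it into $J$ consecutive pairs, and let $g_0,\dots,g_{J-1}$ be the affine functions whose graphs pass through these pairs. Define an item by $\eta_j=c\,g_j(\theta_1)$ for $j<J$ and $\eta_J=c\,\theta_2$, up to a common affine term. Condition (2) holds for some $c=1-O(\delta)$. At every point of the row, category $J$ ties with one other category and exceeds the rest. Treat the columns in the same way, and weight the $4J$ items equally.

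Now multiply all points and intercepts by $\lambda\to\infty$, and let $\Pi$ be uniform on the points. At each point, the information tends to $(I+O(\delta))/(16J)$. A dichotomous item remains informative at no more than two points, so (4) bounds every dichotomous design by $1/(16J^2)+o(1)$. The gain is therefore at least $J$ in the limit $\delta\to0$. For $J=2$, sixteen points and eight items thus approach the largest possible gain of $2$.

*Example 2* (Uniform, normal, and logistic distributions). Consider multivariate versions of the families examined by Bürkner et al. (2018). The isotropic constant is affine invariant. It equals $1/\sqrt{12}$ for the uniform distribution on a box and $\pi/(\sqrt3\,e^2)$ for independent logistic coordinates. Theorem 3 bounds the D-gain by $8.1$ and $6.9$, respectively, and by $4.3$ for normal weights. These bounds hold at every scale and for any numbers of abilities and categories.

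## 6. Discussion

Under constraint (2), the local optimality of dichotomous items says little about their Bayesian performance with several abilities. Partial credit items gain nothing at any single ability vector, yet they can gain a factor of order $J$ in two dimensions and up to $\lfloor(J+1)^2/4\rfloor$ in higher dimensions. By Lemma 1(c), growth with $J$ requires steps that load on different combinations of abilities.

The orders of growth persist if (2) is weakened to $\|A_k-A_j\|\le1$ for all $j,k$. The dichotomous items are then unchanged, so the lower bounds remain valid. The proof of Lemma 1 gives the upper bounds $J(J+1)/2$ in general and $4.4\,(3J-3)$ in the plane.

Theorem 2 is a worst-case statement. Its weight distributions have many distant modes, and its items have one dominant step. It rules out any general reduction to dichotomous items, but does not predict large gains in routine testing, for which Theorem 3 is the more relevant result.

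Several questions remain open. We have not determined $\Gamma_v(2,J)$ exactly for $J\ge5$, and we make no claim that the constants in Lemma 1(b), Lemma 1(c), or Theorem 3 are sharp. We also do not know whether the gain under the A-criterion is bounded over all log-concave densities.

## 7. Appendix

**Proof.** *(Proposition 1)* The score is $A_Y-\sum_l\pi_lA_l$, which gives (3) and $\nabla\pi_j=\pi_j(A_j-\sum_l\pi_lA_l)$. The Jacobian formula follows. By (2), all distances $\|A_j-A_l\|$ are at most one. Hence $\|\nabla\log\pi_j\|\le1$, which proves the last claim. $\square$

**Proof.** *(Theorem 1)* The polygonal path through $A_0,\dots,A_J$ has length at most one, so its midpoint $c$ is within $1/2$ of every $A_j$. Thus $\operatorname{tr}\operatorname{Cov}(A_Y)\le\mathbb E\|A_Y-c\|^2\le1/4$. By (4), both criteria are at most $1/(4d)$. The stated design has $M(\theta_0,\xi)=I/(4d)$. $\square$

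**Proof.** *(Lemma 1)* We use the self-decomposability of the logistic distribution (see Steutel & van Harn, 2004). For $0<a<1$,

$$
a f(at)=\int f(t-y)\,\frac{\sin\pi a}{2\pi(\cosh ay+\cos\pi a)}\,dy. \tag{6}
$$

The second factor is a probability density with characteristic function $\sinh(\pi x)/(a\sinh(\pi x/a))$, and $f$ has characteristic function $\pi x/\sinh(\pi x)$, which verifies (6). Consequently, for a unit vector $u$ and $0<a\le1$, the function $af(a(u^\top\theta-t_0))\,uu^\top$ is the information of a design in $\Xi_1$.

It suffices to dominate a single item by a measure on dichotomous items of total mass at most $C$. These measures can then be integrated over $\xi$ and enlarged to mass $C$. Write $A_k-A_j=a_{jk}u_{jk}$ with $\|u_{jk}\|=1$, omitting pairs with $a_{jk}=0$. By the triangle inequality,

$$
a_{jk}\le\sum_{j<s\le k}\|\alpha_s\|. \tag{7}
$$

(a) We have $\pi_j\pi_k\le\pi_j\pi_k/(\pi_j+\pi_k)^2=f(\eta_k-\eta_j)$. By (6), the term $(j,k)$ of (3) is therefore dominated by a measure of mass $a_{jk}$. By (7) and (2),

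$$
\sum_{j<k}a_{jk}\le\sum_s s(J+1-s)\|\alpha_s\|\le m_J.
$$

(b), (c) Fix a pair, write $a=a_{jk}$ and $u=u_{jk}$, and define

$$
h(t)=\sup\{\pi_j(\theta)\pi_k(\theta):u^\top\theta=t\}.
$$

Proposition 1 gives $h(t+y)\ge e^{-2|y|}h(t)$. Hence $f*h\ge\kappa h$, where

$$
\kappa=\int f(y)e^{-2|y|}\,dy=3-4\log2>1/4.4 .
$$

The term $(j,k)$ of (3) is thus at most $\kappa^{-1}a^2\int f(u^\top\theta-t)\,uu^\top h(t)\,dt$. It is dominated by a measure of mass $\kappa^{-1}a^2\int h$.

To bound these masses jointly, let $U_0,\dots,U_J$ be independent with distribution function $\exp(-e^{-x})$. Join $j$ and $k$ by an edge, written $j\sim k$, if for some $\theta$ these two categories, and no others, maximize $\eta_l(\theta)+U_l$.

The difference $U_j-U_k$ has density $f$. Given that it equals $y$, take any $\theta$ with $\eta_k(\theta)-\eta_j(\theta)=y$. At this $\theta$ the two categories tie. Integrating over $U_j=x$ the probability that all other categories are lower, we obtain

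$$
f(y)\,P(j\sim k\mid U_j-U_k=y)\ge\int e^{y-2x}\exp\!\big(-e^{-x}/\pi_j\big)\,dx=e^y\pi_j^2=\pi_j\pi_k .
$$

Taking the supremum over these $\theta$ and integrating over $y=at-(b_k-b_j)$ gives $P(j\sim k)\ge a\int h$. The total mass is therefore at most

$$
4.4\;\mathbb E\sum_{j<k,\;j\sim k}a_{jk}. \tag{8}
$$

Draw each edge as the segment $[A_j,A_k]$. Suppose two distinct edges $\omega,\omega'$ share a point $\sum_l\mu_lA_l=\sum_l\mu'_lA_l$, where the probability vectors $\mu,\mu'$ are supported on $\omega,\omega'$. Evaluating at a $\theta$ that produces the edge $\omega$ yields

$$
\sum_l\mu_l(U_l-b_l)\ge\sum_l\mu'_l(U_l-b_l),
$$

with equality only if $\mu'$ is supported on $\omega$. Exchanging the two edges forces equality. Both vectors are therefore supported on $\omega\cap\omega'$, and edges meet only at a common category.

In case (c), the edges are non-overlapping subintervals of an interval of length at most one, so (8) is at most $4.4$. In case (b), the graph is planar. For each $s$, the edges with $j<s\le k$ form a bipartite planar graph on $J+1\ge3$ vertices. By Euler's formula, there are at most $2J-2$ of them. By (7) and (2), expression (8) is at most $4.4(2J-2)\le9(J-1)$. $\square$

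**Proof.** *(Lemma 2)* For $d\ge3$, choose $0=t_0<\dots<t_J$ with the first $\lfloor(J+1)/2\rfloor$ values in $[0,\delta]$ and the others in $[1,1+\delta]$. Put

$$
A_j=(t_j,\delta t_j^2,\delta t_j^3,0,\dots,0)^\top,\qquad b_j=t_j^4 .
$$

Let $\Omega$ consist of the $m_J$ pairs with one member in each group. For $\omega=(j,k)$, write

$$
t^4-(t-t_j)^2(t-t_k)^2=c_0+c_1t+c_2t^2+c_3t^3
$$

and take $z_\omega=(c_1,c_2/\delta,c_3/\delta,0,\dots,0)^\top$. Then $\eta_l(z_\omega)=-c_0-(t_l-t_j)^2(t_l-t_k)^2$, which is maximal exactly for $l=j,k$.

For $d=2$, choose $t_2<\dots<t_J$ in $[1,1+\delta]$. Put $A_0=0$, $A_1=(0,2\delta)^\top$, $b_0=b_1=0$, and

$$
A_k=(t_k,\delta(1+t_k))^\top,\qquad b_k=t_k^2/2\qquad(k\ge2).
$$

Let $\Omega=\{0,1\}\times\{2,\dots,J\}$. In the coordinates $x=\theta_1+\delta\theta_2$ and $y=\delta\theta_2$, the functions $\eta_l-y$ are $-y$, $y$, and $t_lx-t_l^2/2$ for $l\ge2$. The points $(x,y)=(t_k,-t_k^2/2)$ and $(t_k,t_k^2/2)$ give the required ties for $(0,k)$ and $(1,k)$.

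In both cases, the $\alpha_s$ are non-negative. As $\delta\to0$, we have $T=\sum_s\|\alpha_s\|\to1$ and $A_k-A_j\to\mathbf e_1$ on $\Omega$. For small $\delta$, dividing the $A_j$ by $T$ and multiplying the $z_\omega$ by $T$ gives (2) and (5). $\square$

**Proof.** *(Theorem 2)* The upper bounds follow from Lemma 1, and $m_J=2J-2$ for $J=2,3,4$. For the lower bounds, fix $0<\varepsilon<1/\sqrt d$ and take the item of Lemma 2.

Let $Q_r$ be the matrix that swaps coordinates $1$ and $r$. For $\omega=(j,k)$, put $D_{\omega r}=Q_r(A_k-A_j)$. By (5), the matrix with columns $D_{\omega1},\dots,D_{\omega d}$ is within $\sqrt d\,\varepsilon$ of $I$ in spectral norm. These vectors thus form a basis, and

$$
\sum_rD_{\omega r}D_{\omega r}^\top\succeq(1-\sqrt d\,\varepsilon)^2I. \tag{9}
$$

*Step 1: Items and sites.* Let $V$ consist of $0$ and all vectors $-Q_rz_\omega$. The $l$-fold sum $V+\dots+V$ has at most $(l+1)^{|V|}$ elements. Since this growth is polynomial, one of these sums, say $B$, satisfies $|B+V|\le(1+\varepsilon)|B|$. Choose a prime $R\ge md^4/\varepsilon$.

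For each $i=(r,c,t)\in\{1,\dots,d\}\times(B+V)\times\mathbb Z_R$, define an item by

$$
\eta^i_l(\theta)=\eta_l(Q_r(\theta-c))=(Q_rA_l)^\top\theta-b^i_l .
$$

Items with different labels $t$ are treated as distinct. A *site* is a tuple $x=(y,\omega,p,q)\in B\times\Omega\times\mathbb Z_R^2$. We say that it has type $\omega$ and is *attached* to the $d$ items

$$
i_r(x)=(r,\;y-Q_rz_\omega,\;p+rq),\qquad r=1,\dots,d.
$$

In each of these items, the two categories of $\omega$ tie at $\theta=y$ and exceed all others. The numbers of items and sites are

$$
N=d\,|B+V|\,R,\qquad n=m\,|B|\,R^2 .
$$

We record two facts.

(i) At most $R$ sites of a given type are attached to a given item. Indeed, $y$ is determined, and $(p,q)$ satisfies one linear equation.

(ii) At most $m$ sites are attached to both of two distinct items. The two items must have different values of $r$. The type then determines $y$, and two independent equations over $\mathbb Z_R$ determine $(p,q)$.

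*Step 2: Perturbation.* Let $F$ be the countable field generated by the coordinates of the $A_l$. Perturb the $N(J+1)$ intercepts $b^i_l$ so that they become algebraically independent over $F$. Arbitrarily small perturbations with this property exist.

For $\omega=(j,k)$, put $\Delta(i,\omega)=b^i_k-b^i_j$. If the item $i$ has first index $r$, its tie hyperplane is

$$
H(i,\omega)=\{\theta:D_{\omega r}^\top\theta=\Delta(i,\omega)\}.
$$

For a site $x$ of type $\omega$, let $\theta_x$ be the intersection point of the $d$ hyperplanes $H(i_r(x),\omega)$. If the perturbation is small, the two tied categories still exceed all others at $\theta_x$ in each attached item.

*Step 3: Sites on a hyperplane.* The coordinates of $\theta_x$ are $F$-linear combinations of the $d$ differences $\Delta(i_r(x),\omega)$. Suppose $\theta_x\in H(i,\omega')$. Then $\Delta(i,\omega')$ is also such a combination. Unless $x$ is attached to $i$ and $\omega'=\omega$, this difference contains an intercept that occurs in none of the others, contradicting independence. By (i), a tie hyperplane contains $\theta_x$ for at most $R$ sites.

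Next, let $H=\{u^\top\theta=\gamma\}$ be any hyperplane that is not a tie hyperplane. Normalize one coordinate of $u$ to one, so that $F(u,\gamma)$ has transcendence degree at most $d$ over $F$. We claim that $H$ contains $\theta_x$ for at most $md^4$ sites.

For a site $x$ of type $\omega$ with $\theta_x\in H$, expand $u=\sum_r\mu_rD_{\omega r}$ with $\mu_r\in F(u)$. Then

$$
\gamma=\sum_r\mu_r\,\Delta(i_r(x),\omega). \tag{10}
$$

Call $i_r(x)$ *active* for $x$ if $\mu_r\neq0$. There are at least two active items, since otherwise $H$ would be a tie hyperplane.

Suppose there are more than $md^4$ such sites. We can then choose $x_1,\dots,x_{d+1}$ among them so that each has an active item to which no earlier one is attached. Indeed, at each stage the earlier sites involve at most $d^2$ items. By (ii), at most $m\binom{d^2}{2}$ sites have all their active items among these.

For each $x_l$, select an intercept of its new active item that occurs in (10). It has a non-zero coefficient there and is absent from the equations of $x_1,\dots,x_{l-1}$. Solving the equations in order expresses the $d+1$ selected intercepts rationally over $F$ in terms of $u$, $\gamma$, and the remaining intercepts. All intercepts therefore lie in a field of transcendence degree at most

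$$
d+N(J+1)-(d+1)<N(J+1)
$$

over $F$. This contradiction proves the claim.

Finally, $H$ and $-H$ cannot both be tie hyperplanes. Otherwise $\Delta(i,\omega)=-\mu\,\Delta(i',\omega')$ for some $\mu\in F$, where $\mu=1$ if $(i,\omega)=(i',\omega')$. In every case, this is a non-trivial relation among the intercepts. Hence every hyperplane contains at most

$$
R+md^4\le(1+\varepsilon)R \tag{11}
$$

of the $2n$ points $\pm\theta_x$, counted with multiplicity.

*Step 4: Comparison of designs.* Let $\Pi_\lambda$ give mass $1/(2n)$ to each point $\pm\lambda\theta_x$. Multiply all intercepts by $\lambda$, and let $\xi_\lambda$ be uniform on the resulting $N$ items and their $N$ reflections under $\theta\mapsto-\theta$. Reversing the category order of the reflected items makes their discrimination vectors non-negative.

As $\lambda\to\infty$, the two tied categories of each attached item have probabilities tending to $1/2$ at $\lambda\theta_x$. The same holds for the reflected items at $-\lambda\theta_x$. By (3), (4), and (9),

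$$
\liminf_{\lambda\to\infty}\Phi_v(\xi_\lambda)\ge\frac{(1-\sqrt d\,\varepsilon)^2}{8N}. \tag{12}
$$

For a dichotomous item,

$$
\mathbb E[\operatorname{tr}M]=\frac{\|\alpha\|^2}{2n}\sum_{x,\pm}f(\pm\lambda\alpha^\top\theta_x-b).
$$

Consider any sequence of such items with $\lambda\to\infty$. Pass to a subsequence along which $\alpha\to\alpha_*$ and every argument of $f$ converges in $[-\infty,\infty]$. If $\alpha_*=0$, the expression tends to zero. Otherwise, only points whose arguments have finite limits contribute. Subtracting two such arguments and dividing by $\lambda$ shows that these points lie on one hyperplane with normal $\alpha_*$. Since $f\le1/4$, (4) and (11) give

$$
\limsup_{\lambda\to\infty}\;\sup_{\xi\in\Xi_1}\Phi_v(\xi)\le\frac{(1+\varepsilon)R}{8nd}. \tag{13}
$$

The ratio of the bounds in (12) and (13) is

$$
\frac{(1-\sqrt d\,\varepsilon)^2\,nd}{(1+\varepsilon)NR}\ge m\,\frac{(1-\sqrt d\,\varepsilon)^2}{(1+\varepsilon)^2}.
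$$

To obtain a density, convolve $\Pi_\lambda$ with the uniform distribution on the centered ball of radius $\varepsilon$. By Proposition 1, this changes the value of every design by a factor between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$. Letting $\varepsilon\to0$ completes the proof. $\square$

**Proof.** *(Corollary 1)* Lemma 1(a) gives $\sup_{\Xi_K}\Phi_v\le m_K\sup_{\Xi_1}\Phi_v$, which is trivial for $K=1$. Apply this to a distribution from Theorem 2 whose gains are sufficiently close to $m_J$. $\square$

**Proof.** *(Theorem 3)* The design classes and criteria are invariant under rigid motions. We may therefore assume that $\Pi$ is centered with covariance matrix $\Sigma=\operatorname{diag}(\sigma_r^2)$. By (6), for any probability vector $\rho$ there is a dichotomous design with

$$
M(\theta,\xi_\rho)=\operatorname{diag}\big(\rho_r\,f(\theta_r/S_r)/S_r\big). \tag{14}
$$

For an arbitrary $\xi\in\Xi_J$, Proposition 1 shows that $M(\theta,\xi)$ is the Jacobian of

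$$
g(\theta)=\int\sum_sP_\theta(Y\ge s)\,\alpha_s\,d\xi. \tag{15}
$$

(a) We have $f(t)\ge e^{-t^2/4}/4$. With $\rho_r=1/d$, (14) gives

$$
\Phi_0(\xi_\rho)\ge\frac{1}{4e^{1/4}dS}. \tag{16}
$$

Theorem 1 bounds every design by $1/(4d)$, and $e^{1/4}<1.3$.

(b) Write $\theta=\Sigma^{1/2}Z$ with $Z$ standard normal. Gaussian integration by parts, (15), and (2) yield

$$
\mathbb E\operatorname{tr}(\Sigma^{1/2}M)=\mathbb E[Z^\top g(\theta)]\le\int\sum_s\mathbb E(\alpha_s^\top Z)_+\,d\xi\le\frac1{\sqrt{2\pi}}.
$$

Let $W=\operatorname{diag}(w_r)$ with $w_r=2+\sqrt{\pi/2}\,\sigma_r$. Together with Theorem 1, the last bound gives $\mathbb E\operatorname{tr}(WM)\le1$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities now imply

$$
\Phi_0(\xi)\le\frac1{d\,(\prod_rw_r)^{1/d}},\qquad \mathbb E\operatorname{tr}M^{-1}\ge\Big(\sum_r\sqrt{w_r}\Big)^2 .
$$

On the other hand, $1/f(t)=2+2\cosh t$ and $S_r\le\sqrt{2/\pi}\,w_r$, so

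$$
\mathbb E[S_r/f(\theta_r/S_r)]\le(2+2\sqrt e)\,S_r\le4.3\,w_r .
$$

Use (14) with $\rho_r=1/d$ and Jensen's inequality for $\Phi_0$, and with $\rho_r\propto\sqrt{w_r}$ for $\Phi_{-1}$. In both cases, the design is within a factor $4.3$ of the bound above.

(c) By (3), the kernel of $M(\theta,\xi)$ does not depend on $\theta$, so we may assume that $M$ is positive definite everywhere. Split $\theta=(\theta',\theta'')$, where $\theta'$ contains the $k$ coordinates with $\sigma_r>1$. Let $M'$ and $M''$ be the corresponding diagonal blocks. Empty determinants and $0^0$ are taken to be one. Fischer's inequality and Theorem 1 give

$$
\det M\le\det M'\det M''\le\det M'\,\big(4(d-k)\big)^{-(d-k)}. \tag{17}
$$

A Minkowski sum of segments $[0,y_i]$ in $\mathbb R^k$ has volume $\sum|\det(y_{i_1},\dots,y_{i_k})|$, summed over all $k$-subsets (Shephard, 1974). By Hadamard's inequality, this is at most $(\sum_i\|y_i\|)^k/k!$. By (15) and (2), the first $k$ coordinates $g'$ of $g$ take values in a Hausdorff limit of such sums with $\sum_i\|y_i\|\le1$. This convex set has volume at most $1/k!$.

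For fixed $\theta''$, the map $\theta'\mapsto g'(\theta)$ has the positive definite Jacobian $M'$ and is therefore injective. Hence $\int\det M'\,d\theta'\le1/k!$.

Let $\varphi$ be the centered normal density with the covariance matrix of $\theta''$. The function $k!\,\varphi(\theta'')\det M'(\theta)$ has integral at most one. By Gibbs' inequality, the expectation of its logarithm under $\Pi$ is at most $-\operatorname{Ent}(\Pi)$. Since $-\mathbb E\log\varphi(\theta'')=\sum_{\sigma_r\le1}\log(\sqrt{2\pi e}\,\sigma_r)$, we obtain

$$
\mathbb E\log\det M'\le d\log\frac{L(\Pi)}{S}-\log k!+(d-k)\log\sqrt{2\pi e}.
$$

Combine this with (17), using $k!\ge(k/e)^k$, $\sqrt{2\pi e}/4\le e$, and $k^k(d-k)^{d-k}\ge(d/2)^d$. The result is

$$
\Phi_0(\xi)\le\frac{2e\,L(\Pi)}{dS}.
$$

Dividing by (16) gives $G_0\le8e^{5/4}L(\Pi)\le28\,L(\Pi)$. Finally, Klartag and Lehec (2024, Theorem 1.2 and Equation (6)) prove that $L(\Pi)$ is bounded by a universal constant for all log-concave densities in all dimensions. $\square$
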